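# Near-Optimal Storage Placement in Power Networks Without Submodularity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the budgeted placement of discrete storage devices in a dc power network with optimal dispatch. Qin, Yang, and Rajagopal obtained a $(1-1/e)$-optimal placement when a sign condition on the Hessian of the dispatch cost makes the placement value submodular. We remove that condition and give guarantees in terms of congestion. Let $M$ be the number of (line, period) pairs that are congested under some affordable placement. For every instance of length $|I|$, we find a $(1-\varepsilon)$-optimal placement in time $(|I|/\varepsilon)^{O(M+1)}$, which is a fully polynomial approximation scheme when $M$ is bounded. For arbitrary $M$, we achieve the ratio $1-(3M+1)c_{\max}/b$ in polynomial time, where $b$ is the budget and $c_{\max}$ is the largest device cost. A randomized algorithm replaces $M$ by the rank $D$ of the nodal prices. Its relative loss is $O(\sqrt{D\log(2D)\,c_{\max}/b})$ for every horizon, plus an additive price-drift term that is absent under periodic storage operation. We also prove that $1-1/e$ is optimal under the Hessian condition alone unless P = NP, and that an exponent linear in $M$ is necessary under the exponential time hypothesis.**

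***Index Terms*—Approximation algorithms, congestion, energy storage, power grids, submodularity, zonotopes.**

## I. Introduction

The benefit of a grid-scale battery depends on where it is connected, because congested lines separate cheap energy from expensive demand. Batteries also come in fixed sizes and carry fixed installation costs. A planner must therefore choose a discrete set of devices, whose value is determined by a multiperiod dispatch problem.

Qin, Yang, and Rajagopal [1] proved that this value is submodular if the Hessian of the optimal dispatch cost is entrywise nonnegative. A greedy algorithm is then $(1-1/e)$-optimal. They also showed that the condition can fail with only two buses, and their test for it may visit exponentially many critical regions. This paper asks what can be guaranteed without the condition, and when $1-1/e$ can be exceeded.

### A. Related Work

Much of the theory of storage siting treats capacity as continuous. Thrampoulidis *et al.* [2] identified buses that need no storage, and Bose and Bitar [3] related the marginal value of capacity to nodal prices. Sun *et al.* [4] located a single battery of unlimited capacity under periodic operation. For discrete placement, Dvijotham *et al.* [5] suggested that the value might be submodular. The closest result to ours is [1, Theorem 3], combined with the algorithm of Sviridenko [6]. Bucciarelli *et al.* [7] used submodularity for distribution grids, and [8] is a recent survey. We know of no earlier approximation scheme or inapproximability result for the model of [1].

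Our methods draw on another line of research. The approximation scheme combines knapsack-type dynamic programming [9] with a maximum-volume basis, as used for barycentric spanners [10]. Brown *et al.* [11] also guess a normalization for subset selection in fixed dimension. Counting the fractional coordinates of a vertex is the classical Shapley–Folkman argument [12].

Our randomized rounding follows Talagrand's sampling argument [13]. It computes its weights by a contraction in the manner of Cohen and Peng [14]; see [15] for generalized weights. Those works, and the linear-size sparsifiers of Reis and Rothvoss [16], reweight the selected vectors, whereas a battery cannot be enlarged. The unweighted statement that we need is an $\ell_1$ counterpart of one-sided spectral rounding [17], [18]. Our lower bounds start from [19]–[21], and one of them uses a convex-hull problem related to those in [22].

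### B. Proposed Work and Its Contributions

We show that storage affects the dispatch through a zonotope whose dimension is controlled by congestion. This leads to three contributions, summarized in Table I.

First, we give an approximation scheme and a polynomial-time rounding algorithm that apply to every instance of the model in [1]. Neither needs submodularity, small storage, or nondegeneracy. Second, we give a guarantee that has no explicit dependence on the horizon, at the price of an additive boundary term. Third, we prove lower bounds showing that some restriction on congestion is unavoidable.

**TABLE I. Guarantees and their requirements**

| Result | Requirement | Ratio | Time |
|---|---|---|---|
| [1] | Hessian condition | $1-1/e$ | polynomial |
| Theorem 1, part 1 | none | $1-\varepsilon$ | $(\lvert I\rvert/\varepsilon)^{O(M+1)}$ |
| Theorem 1, part 2 | none | $1-(3M+1)c_{\max}/b$ | polynomial |
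| Theorem 2 | periodic operation; otherwise an additive term appears | $1-O(\sqrt{D\log(2D)\,c_{\max}/b})$ | expected polynomial |

These are worst-case results. The exponent in the approximation scheme and the constant in Theorem 2 are large, and we report no numerical experiments.

Section II states the problem, and Section III develops its price structure. Section IV presents the algorithms, and Section V presents the lower bounds. The proofs are in Appendixes A–C.

### C. Notation

We write $z^+=\max(z,0)$ and $|z|$ entrywise, $\mathbf 1$ for the all-one vector, and $\mathbf 1_i$ for the $i$th unit vector. Sets are identified with their indicator vectors. All data are rational, and $|I|$ is their encoding length. We use the fact that convex quadratic programs (QPs) and their duals can be solved exactly in polynomial time [23].

## II. Problem Formulation

### A. Economic Dispatch With Storage Control

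We use the model of [1]. A connected network has $n$ buses, $m$ lines, and admittance matrix $Y$. Line $j$ has capacity $\ell_j>0$ and carries the flow $h_j^\top p$ under a balanced injection $p$. The vectors $h_j^\top$ are the rows of the shift-factor matrix $H$. If line $j$ runs from $u$ to $u'$, then $Yh_j$ equals its susceptance times $\mathbf 1_u-\mathbf 1_{u'}$.

In period $t=1,\dots,T$, the net demand is $d_t\in\mathbb R^n$. Generation $g_t$ costs $C_t(g_t)=\frac12g_t^\top Q_tg_t+r_t^\top g_t$, where $Q_t$ is diagonal and positive definite. Let $s_t$ be the state of charge at the end of period $t$. For storage capacities $x\in\mathbb R^n_+$, the dispatch cost is

$$
\begin{aligned}
J(x):=\min_{g,s}\ &\sum_{t=1}^TC_t(g_t)\\
\text{s.t. }\ &p_t=g_t+s_{t-1}-s_t-d_t,\quad \mathbf 1^\top p_t=0,\quad |Hp_t|\le\ell,\\
&s_0=0,\quad 0\le s_t\le x .
\end{aligned}\tag{1}
$$

In the *periodic variant*, the constraint $s_0=0$ is replaced by $s_0=s_T$. All statements concern (1) unless we mention this variant.

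### B. Storage Placement as Combinatorial Optimization

Each device $e$ in a finite set $\Omega$ has a bus $i(e)$, a capacity $\bar x_e>0$, and a cost $c_e>0$. As in [1], some buses may have no candidate device. For $y\in[0,1]^\Omega$, define

$$x(y):=\sum_ey_e\bar x_e\mathbf 1_{i(e)},\qquad V(y):=J(0)-J(x(y)).$$

A placement $X\subseteq\Omega$ is *affordable* if $c(X):=\sum_{e\in X}c_e\le b$. Let $V^\star$ be the largest value of an affordable placement, and let $c_{\max}=\max_ec_e$. An algorithm *achieves ratio* $\alpha$ if it returns an affordable $X$ with $V(X)\ge\alpha V^\star$.

We write $y^\star$ for a maximizer of $V(y)$ over $y\in[0,1]^\Omega$ with $c^\top y\le b$. This relaxation is a convex QP in $(g,s,y)$, and $V(y^\star)\ge V^\star$.

The *Hessian condition* of [1, Theorem 3] requires $\nabla^2J(x)$ to be entrywise nonnegative almost everywhere on a box containing all placements.

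## III. Structures of Optimal Cost and Prices

### A. Dual Analysis

A *price system* consists of energy prices $\gamma_t\in\mathbb R$ and signed congestion prices $\beta_t\in\mathbb R^m$. Its locational marginal prices (LMPs) and their increments are

$$\lambda_t:=\gamma_t\mathbf 1-H^\top\beta_t,\qquad\delta_t:=\lambda_{t+1}-\lambda_t,$$

with all prices zero in period $T+1$. Define

$$R(\gamma,\beta):=J(0)+\sum_t\Big[\tfrac12(\lambda_t-r_t)^\top Q_t^{-1}(\lambda_t-r_t)-d_t^\top\lambda_t+\ell^\top|\beta_t|\Big].$$

The following is the duality of [1, Sec. III-A] in the form that we need.

*Proposition 1:* Let $s$ be an optimal schedule for $x$. Every price system satisfies $R\ge0$ and

$$J(0)-J(x)\le R+\sum_t\delta_t^\top s_t\le R+\sum_tx^\top\delta_t^+ .\tag{2}$$

Some price system, called *optimal for* $x$, makes both inequalities tight. Its LMPs are unique.

All our guarantees come from comparing two placements at the prices of one of them.

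*Lemma 1 (Price certificate):* Let $\delta$ come from a price system that is optimal for a placement $X$. Let $s$ be an optimal schedule for a fractional placement $y$. If $\alpha\in[0,1]$ and

$$\sum_tx(X)^\top\delta_t^+\ge\alpha\sum_t\delta_t^\top s_t-\eta,$$

then $V(X)\ge\alpha V(y)-\eta$.

### B. Congestion Parameters

*Definition 1:* A pair $(j,t)$ is *congestible* if $\beta_{j,t}\ne0$ in some price system that is optimal for some affordable placement. The number of congestible pairs is $M$. The *price rank* $D$ is the dimension of the span of $\mathbf 1$ and the LMP vectors of all periods and all affordable placements.

The price rank is at most one plus the number of lines that occur in congestible pairs. Under the small storage and nondegeneracy conditions of [1], a single congestion pattern governs all placements, and $M$ is at most its size. Our algorithms need not know $M$ or $D$.

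### C. A Zonotope Representation

Fix a set $\mathcal C$ of (line, period) pairs. Let $K$ consist of the periods $t$ such that $t$ or $t+1$ occurs in $\mathcal C$, and put

$$\kappa:=1+|K|+|\mathcal C|\le3|\mathcal C|+1.$$

Index the coordinates of $\mathbb R^\kappa$ by $\{0\}\cup K\cup\mathcal C$. Each device $e$ has the following *modes*: $a_{e,0}:=\bar x_e\mathbf 1_0$ and, for $t\in K$,

$$a_{e,t}:=\bar x_e\Big(\mathbf 1_t+\sum_{j:(j,t)\in\mathcal C}h_{j,i(e)}\mathbf 1_{(j,t)}-\sum_{j:(j,t+1)\in\mathcal C}h_{j,i(e)}\mathbf 1_{(j,t+1)}\Big).$$

Mode $t$ records the effect of filling the device in period $t$ and emptying it in period $t+1$. Mode $0$ accounts for all periods outside $K$ at once. Let $Z(X)$ be the zonotope of all combinations, with coefficients in $[0,1]$, of the modes of the devices in $X$.

*Lemma 2:* For each $y\in[0,1]^\Omega$, one can compute in polynomial time points $z_e\in Z(\{e\})$ with the following property. Put $z(y):=\sum_ey_ez_e$, and let $\alpha\in[0,1]$. If $\alpha z(y)\in Z(X)$, and some optimal price system for $X$ has $\beta$ supported in $\mathcal C$, then $V(X)\ge\alpha V(y)$.

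## IV. Placement Without Submodularity

*Theorem 1 (Main result):* For every instance, the following hold.

1. For each $\varepsilon\in(0,1)$, Algorithm 1 achieves ratio $1-\varepsilon$ in time $(|I|/\varepsilon)^{O(M+1)}$.
2. Algorithm 2 achieves ratio $1-(3M+1)c_{\max}/b$ in time polynomial in $|I|$, with degree independent of $M$.

*Remark 1:* For bounded $M$, part 1 both removes the hypothesis of [1] and raises the ratio to $1-\varepsilon$. For any $M$, part 2 exceeds $1-1/e$ once $b>e(3M+1)c_{\max}$. On submodular instances with large $M$ and a small budget, the greedy bound of [1] remains the better polynomial-time guarantee. Running both algorithms retains both bounds without testing the Hessian.

### A. Approximation Scheme

Dynamic programming can match a sum of vectors approximately, but a small mismatch in line flows may cost the entire value of a placement. The next lemma absorbs the mismatch exactly, using the slack created by shrinking the target.

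*Lemma 3:* In time $(|I|/\varepsilon)^{O(\kappa)}$, one can compute a list $\mathcal L$ of affordable placements with the following property. For every affordable $X^\star$ and every $z\in Z(X^\star)$, some $X\in\mathcal L$ satisfies $(1-\varepsilon)z\in Z(X)$.

**Algorithm 1: Approximation scheme.**

1. Set $\mathcal C\leftarrow\emptyset$.
2. Compute $\mathcal L$, and an optimal price system for each $X\in\mathcal L$.
3. If some $\beta$ has support outside $\mathcal C$, add that support to $\mathcal C$ and go to step 2.
4. Return the best placement in $\mathcal L$.

### B. Rounding the Relaxation

The second algorithm solves one relaxation, followed by at most $M+1$ linear programs and dispatch problems.

**Algorithm 2: Vertex rounding.**

1. Compute $y^\star$ and set $\mathcal C\leftarrow\emptyset$.
2. Put $\alpha=1-\kappa c_{\max}/b$. If $\alpha\le0$, return $\emptyset$.
3. Take the points $z_e$ of Lemma 2 for $y^\star$. Let $X$ be the support of an optimal vertex of
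$$\min\Big\{c^\top y:\ y\in[0,1]^\Omega,\ \sum_ey_ez_e=\alpha z(y^\star)\Big\}.$$
4. Compute an optimal price system for $X$. If $\beta$ is supported in $\mathcal C$, return $X$. Otherwise add its support to $\mathcal C$ and go to step 2.

### C. Long Horizons

If the same few lines are congested every day, then $M$ grows with $T$ while $D$ stays bounded. In this regime we use one rounding that serves all periods simultaneously. Geometrically, the next lemma says that the rounded zonotope contains a translate of the fractional one.

*Lemma 4:* Let $v_e\in\mathbb R^D$ for $e\in\Omega$, let $y\in[0,1]^\Omega$, and put $L=2^{12}\lceil\ln8D\rceil$. One can compute in polynomial time $q,\pi\in[0,1]^\Omega$ such that $q\le\pi-y$ and

$$c^\top(\pi-y)\le2\sqrt{LDc_{\max}\,c^\top y}+8LDc_{\max}.\tag{3}$$

Moreover, if $X$ contains each $e$ independently with probability $\pi_e$, then with probability at least $3/4$,

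$$\sum_{e\in X}(\theta^\top v_e)^+\ge\sum_ey_e(\theta^\top v_e)^++\frac12\sum_eq_e\,\theta^\top v_e\quad\text{for all }\theta\in\mathbb R^D.\tag{4}$$

The translation acts as a standing charge, which is bought at the start of the horizon and released at its end. To bound its cost, define

$$\varepsilon_D:=512\sqrt{D\lceil\ln8D\rceil\,c_{\max}/b},\qquad E:=b\max_e\bar x_e/c_e .$$

Thus $E$ bounds the capacity that the budget can buy. If $\lambda$ denotes the LMPs under $X$, the *price drift* is

$$\Delta(X):=\begin{cases}\max_i(\lambda_{i,1}-\lambda_{i,T})^+&\text{if }\lambda_T\ge0,\\ \max_i\lambda_{i,1}^+&\text{otherwise.}\end{cases}$$

In the periodic variant, we set $\Delta(X):=0$.

**Algorithm 3: Randomized rounding.**

1. Compute $y^\star$ and set $\mathcal U\leftarrow\operatorname{span}\{\mathbf 1\}$.
2. Put $D'=\dim\mathcal U$. If $\varepsilon_{D'}\ge1$, return $\emptyset$. Otherwise choose a rational $\epsilon\in[\varepsilon_{D'}/2,\varepsilon_{D'}]$.
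3. Let $v_e$ be $\bar x_e$ times row $i(e)$ of a matrix whose columns form a basis of $\mathcal U$. Sample $X$ by Lemma 4 with $y=(1-\epsilon)y^\star$.
4. If $X$ is affordable, compute its LMPs and add them to $\mathcal U$. If also $V(X)\ge(1-\epsilon)V(y^\star)-\epsilon E\Delta(X)$, return $X$.
5. Go to step 2.

*Theorem 2:* For every instance, Algorithm 3 runs in expected polynomial time and always returns an affordable $X$ with

$$V(X)\ge(1-\varepsilon_D)V^\star-\varepsilon_DE\,\Delta(X).$$

In the periodic variant, it achieves ratio $1-\varepsilon_D$.

The additive term also vanishes in model (1) whenever the returned placement has $\lambda_T\ge\lambda_1^+$.

## V. Limits of Approximation

The exponential time hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{cN})$.

*Theorem 3:* The following hold even when all devices have unit capacity and unit cost.

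1. For every $\varepsilon>0$, it is NP-hard to achieve ratio $1-1/e+\varepsilon$ on star networks that satisfy the Hessian condition.
2. For $T=2$ and every constant $a>0$, it is NP-hard to achieve ratio $2^{-n^a}$, even when $M\le2b+2$. Under ETH, there is $c>0$ such that, for all large $M_0$, no algorithm achieves a constant positive ratio in time $O(|I|^{cM_0})$ on instances with $T=2$ and $M\le M_0$.
3. Under ETH, no polynomial-time algorithm achieves a constant positive ratio on instances in which at most four lines occur in congestible pairs.

Part 1 shows that the ratio of [1] cannot be raised under its hypothesis alone. Part 2 shows that the exponent in Theorem 1, and the budget at which its second bound becomes positive, have the right order in $M$. By parts 2 and 3, neither the horizon nor the number of congestible lines can replace $M$ on its own.

*Remark 2:* The instances in part 3 have $D\le5$ and encode densest $k$-subgraph with $k=b$. Without its additive term, Theorem 2 would approximate that problem within a constant factor for all large $k$, and bounded $k$ can be handled by enumeration. The randomized form of ETH excludes this [21].

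*Remark 3:* Exact optimization is NP-hard even for $M=0$. Take one bus, $T=2$, $C_t(g)=g^2/2$, demands $(0,2b)$, and $\bar x_e=c_e$. The value is strictly increasing in the total capacity on $[0,b]$, so the problem contains subset sum.

## VI. Conclusion

Storage placement admits a fully polynomial approximation scheme when the number of congestible (line, period) pairs is bounded, whether or not its value is submodular. It can also be solved nearly optimally in polynomial time when the budget buys many more devices than there are such pairs. Under periodic operation, the price rank can take the place of this number, up to a logarithmic factor and a slower rate. We leave open whether that rate is optimal, and whether similar results hold for ac power flow.

## Appendix A: Proofs for Section III

*Proof of Proposition 1:* At every feasible point of (1),

$$-\lambda_t^\top p_t=\beta_t^\top Hp_t\le\ell^\top|\beta_t|.$$

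The cost is therefore at least $\sum_t[C_t(g_t)-\lambda_t^\top p_t-\ell^\top|\beta_t|]$. Summation by parts gives

$$\sum_t\lambda_t^\top(s_{t-1}-s_t)=\sum_t\delta_t^\top s_t.\tag{5}$$

Minimizing over $g$ shows that the cost is at least $J(0)-R-\sum_t\delta_t^\top s_t$. This proves (2), and the case $x=0$ gives $R\ge0$.

Problem (1) is a convex QP that is bounded below and is feasible with $g=d$ and $s=0$. Strong duality therefore gives a price system for which (2) is tight. The optimal $g$ is unique by strict convexity, and $\lambda_t=Q_tg_t+r_t$. ■

In the periodic variant, (5) holds with $\lambda_{T+1}:=\lambda_1$. Proposition 1 and Lemma 1 then hold with the same proofs.

*Proof of Lemma 1:* By Proposition 1,

$$V(X)=R+\sum_tx(X)^\top\delta_t^+\ge\alpha\Big(R+\sum_t\delta_t^\top s_t\Big)-\eta\ge\alpha V(y)-\eta.\qquad■$$

*Proof of Lemma 2:* Let $s$ be optimal for $x=x(y)$. Put $f_{i,t}=s_{i,t}/x_i\in[0,1]$, with $0/0=0$, and

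$$z_e:=a_{e,0}+\sum_{t\in K}f_{i(e),t}\,a_{e,t}.$$

Take an optimal price system for $X$ with $\beta$ supported in $\mathcal C$. For $t\notin K$, we have $\delta_t=(\gamma_{t+1}-\gamma_t)\mathbf 1$. Define $\theta\in\mathbb R^\kappa$ by

$$\theta_0=\sum_{t\notin K}(\gamma_{t+1}-\gamma_t)^+,\qquad\theta_t=\gamma_{t+1}-\gamma_t,\qquad\theta_{(j,t)}=\beta_{j,t}.$$

Then $\theta^\top a_{e,0}=\bar x_e\sum_{t\notin K}\delta_{i(e),t}^+$, and $\theta^\top a_{e,t}=\bar x_e\delta_{i(e),t}$ for $t\in K$. Consequently,

$$\sum_tx(X)^\top\delta_t^+=\max_{z\in Z(X)}\theta^\top z\ge\alpha\,\theta^\top z(y),$$

while

$$\theta^\top z(y)=\sum_{t\notin K}x^\top\delta_t^++\sum_{t\in K}\delta_t^\top s_t\ge\sum_t\delta_t^\top s_t.$$

Lemma 1 applies with $\eta=0$. ■

## Appendix B: Proofs for Section IV

*Proof of Lemma 3:* Let $\tau$ index the modes of all devices. There are $G\le|\Omega|(T+1)$ of them.

*Construction.* Enumerate all disjoint sets $F,B$ of at most $\kappa$ modes each such that the vectors in $B$ are linearly independent. Call a mode $\tau\notin F\cup B$ *admissible* if $a_\tau$ lies in the span of $B$ and its coordinate vector $\varphi_\tau$ in this basis belongs to $[-1,1]^B$. Give it the label $\lfloor G\varphi_\tau/\varepsilon\rfloor\in\mathbb Z^B$.

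For each $w\in\mathbb Z^B$, find a cheapest placement that owns all modes in $F\cup B$ and owns a set of admissible modes whose labels sum to $w$. Add it to $\mathcal L$ if it is affordable.

These placements are found by dynamic programming over $w$. To process a device, copy the current table and pass through the device's admissible modes, allowing each to be used or skipped. Add the device's cost, and take the entrywise minimum with the old table. If the device owns a mode in $F\cup B$, discard the old table instead. All label sums have entries of magnitude at most $G(G/\varepsilon+1)$. There are at most $(G+1)^{2\kappa}$ pairs $(F,B)$, so the total time is $(|I|/\varepsilon)^{O(\kappa)}$.

*Correctness.* Write $z=\sum_\tau f_\tau a_\tau$ over the modes of $X^\star$, where $f$ is a vertex of the polytope of all such representations with coefficients in $[0,1]$. The set $F$ of fractional coordinates has at most $\kappa$ elements.

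Let $P=\{\tau:f_\tau=1\}$. Among the subsets of $P$ that form a basis of its span, choose one, $B$, of maximum volume. By Cramer's rule, every mode in $P\setminus B$ is admissible.

Let $w$ be the sum of the labels of $P\setminus B$. The placement $X^\star$ is a candidate for $(F,B,w)$, so the placement $X$ found for this triple is affordable. It owns $F\cup B$ and a set $P'$ of admissible modes with label sum $w$.

Both $\sum_{P\setminus B}\varphi_\tau$ and $\sum_{P'}\varphi_\tau$ lie in $(\varepsilon/G)w+[0,\varepsilon]^B$. Their difference $\zeta$ therefore lies in $[-\varepsilon,\varepsilon]^B$, and

$$z=\sum_{\tau\in F}f_\tau a_\tau+\sum_{\tau\in P'}a_\tau+\sum_{\tau\in B}(1+\zeta_\tau)a_\tau .$$

The three index sets are disjoint, and all coefficients lie in $[0,1+\varepsilon]$. After multiplication by $1-\varepsilon$, they lie in $[0,1]$. ■

*Proof of Theorem 1:* Both algorithms compute prices only for affordable placements; for Algorithm 2 this is shown below. Hence $\mathcal C$ contains only congestible pairs. There are thus at most $M+1\le mT+1$ rounds, and $\kappa\le3M+1$ throughout. This gives the running times.

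For part 1, let $X^\star$ be optimal. In the last round, $z(X^\star)\in Z(X^\star)$, so Lemma 3 gives $X\in\mathcal L$ with $(1-\varepsilon)z(X^\star)\in Z(X)$. The congestion prices computed for $X$ are supported in $\mathcal C$. Lemma 2 yields $V(X)\ge(1-\varepsilon)V^\star$.

For part 2, the claim is trivial if $\alpha\le0$. Otherwise $\alpha y^\star$ is feasible for the linear program. An optimal vertex $y$ thus has $c^\top y\le\alpha b$, and it has at most $\kappa$ fractional coordinates. Hence

$$c(X)\le\alpha b+\kappa c_{\max}=b.$$

Also $\alpha z(y^\star)=\sum_{e\in X}y_ez_e\in Z(X)$. At termination, Lemma 2 gives $V(X)\ge\alpha V(y^\star)\ge\alpha V^\star$. ■

*Proof of Lemma 4:* If $y_e\in\{0,1\}$ or $v_e=0$, set $\pi_e=y_e$ and $q_e=0$. Such a device contributes equally to both sides of (4). We discard these devices and work in the span of the remaining vectors, if any. Put $\tilde y_e=\min(y_e,1-y_e)$.

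*Step 1: Weights.* For a positive vector $\rho$, let

$$S(\rho)=\sum_e\tilde y_e\min(L,1/\rho_e)\,v_ev_e^\top,\qquad\Psi_e(\rho)=\big(2v_e^\top S(\rho)^{-1}v_e\big)^{1/2}.$$

Suppose that $\rho$ and $\rho'$ agree entrywise within a factor $a$. Then $S(\rho)$ and $S(\rho')$ agree within a factor $a$ in the semidefinite order, so $\Psi(\rho)$ and $\Psi(\rho')$ agree within a factor $\sqrt a$. Thus $\Psi$ is a $\frac12$-contraction in the metric $\|\ln\rho-\ln\rho'\|_\infty$.

Iterate $\Psi$ from $\rho=\mathbf 1$, rounding each entry within a factor $1.01$. The residual $\|\ln\rho-\ln\Psi(\rho)\|_\infty$ is initially polynomial in the input length. Each step halves it, up to an additive $0.015$. In polynomial time we therefore reach a rational $\rho$ whose residual is at most $\ln\sqrt2$.

For the analysis, choose coordinates in which $S(\rho)$ is the identity. Then $\|v_e\|_2\le\rho_e\le2\|v_e\|_2$. Define

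$$q_e=\tilde y_e\min(1,L\rho_e),\qquad w_e=q_e\rho_e,\qquad u_e=v_e/\rho_e .$$

We have $\frac12\le\|u_e\|_2\le1$, and $\sum_ew_eu_eu_e^\top$ is the identity. Taking traces gives $\sum_ew_e\le4D$. The norm

$$\|\theta\|:=\sum_eq_e|\theta^\top v_e|=\sum_ew_e|\theta^\top u_e|$$

satisfies $\|\theta\|_2^2=\sum_ew_e(\theta^\top u_e)^2\le\|\theta\|_2\|\theta\|$. Hence $\|\theta\|_2\le\|\theta\|$.

*Step 2: Probabilities.* Put $\mu_e=y_e+q_e\le1$ and

$$\pi_e=\min\{1,\ \mu_e\max(1,L\rho_e)\}\ge\mu_e .$$

Let $\xi_e$ be the indicator of $e\in X$, and let $\nu_e=(\mu_e/\pi_e)(\xi_e-\pi_e)$. The $\nu_e$ are independent and centered, and $\xi_e\ge\mu_e+\nu_e$. We claim that

$$\rho_e|\nu_e|\le1/L,\qquad\rho_e^2\,\mathbb E\nu_e^2\le2w_e/L.\tag{6}$$

If $L\rho_e\le1$, then $\pi_e=\mu_e$, $|\nu_e|\le1$, and $\mathbb E\nu_e^2=\mu_e(1-\mu_e)\le2\tilde y_e$. This gives (6). In this case, $\pi_e-y_e=q_e=\sqrt{L\tilde y_ew_e}$.

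If $L\rho_e>1$ and $\pi_e=1$, then $\nu_e=0$. If $L\rho_e>1$ and $\pi_e<1$, then $y_e<\frac12$, $\mu_e=2q_e$, and $\pi_e=2Lw_e$. Here $\rho_e\nu_e=(\xi_e-\pi_e)/L$, which again gives (6).

Whenever $L\rho_e>1$, we have $\pi_e-y_e\le2Lw_e$. Indeed, $\pi_e\le2Lw_e$ if $y_e<\frac12$, and $\pi_e-y_e=q_e\le Lw_e$ otherwise. Summing the bounds on $\pi_e-y_e$, and using Cauchy–Schwarz with $\sum_ew_e\le4D$, proves (3).

*Step 3: Uniform error.* Let

$$\Xi:=\sup_{\|\theta\|\le1}\Big(-\sum_e\nu_e(\theta^\top v_e)^+\Big)\ge0,$$

and let $\chi_e$ be independent uniform signs. The contraction inequality [24, Lemma 26.9] states that, for a bounded set $A$ and a 1-Lipschitz function $\phi$,

$$\mathbb E\sup_{a\in A}\sum_e\chi_e\phi(a_e)\le\mathbb E\sup_{a\in A}\sum_e\chi_ea_e.$$

Symmetrize, and apply this inequality conditionally on $\nu$ with $a_e=|\nu_e|\theta^\top v_e$ and $\phi(a)=a^+$. We obtain

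$$\mathbb E\,\Xi\le2\,\mathbb E\sup_{\|\theta\|\le1}\theta^\top z,\qquad z:=\sum_e\chi_e\nu_ev_e .$$

If $\|\theta\|\le1$, then $|\theta^\top u_f|\le1$ for every device $f$. For any $\eta>0$, it follows that

$$\theta^\top z=\sum_fw_f(\theta^\top u_f)(u_f^\top z)\le\eta+\sum_fw_f\big(|u_f^\top z|-\eta\big)^+ .\tag{7}$$

By (6), $u_f^\top z$ is a sum of independent symmetric terms, each bounded by $1/L$. Their total variance is at most $(2/L)\sum_ew_e(u_e^\top u_f)^2\le2/L$. Since $\cosh a\le1+a^2$ for $|a|\le1$, we have $\mathbb E\exp(\pm\tau u_f^\top z)\le\exp(2\tau^2/L)$ for $0<\tau\le L$. Therefore

$$\mathbb E\big(|u_f^\top z|-\eta\big)^+\le\frac2\tau\exp\big(2\tau^2/L-\tau\eta\big).$$

Take $\Lambda=\lceil\ln8D\rceil$, $\tau=64\Lambda$, and $\eta=3/64$. The exponent equals $-\Lambda$. The right side of (7) then has expectation at most

$$\frac3{64}+\frac{8De^{-\Lambda}}\tau\le\frac1{16}.$$

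Thus $\mathbb E\,\Xi\le1/8$, and Markov's inequality gives $\Xi\le\frac12$ with probability at least $3/4$. On this event, every $\theta$ satisfies

$$\sum_e\xi_e(\theta^\top v_e)^+\ge\sum_e(y_e+q_e)(\theta^\top v_e)^+-\frac12\sum_eq_e|\theta^\top v_e|.$$

This is (4), because $a^+-|a|/2=a/2$. ■

*Proof of Theorem 2:* We always have $D'\le D$, and hence $\varepsilon_{D'}\le\varepsilon_D$. Every returned placement therefore satisfies the stated bound. It remains to show that each trial returns or enlarges $\mathcal U$ with probability at least $\frac12$. The expected number of trials is then at most $2D\le2n$.

Let $L$ be the constant of Lemma 4 in dimension $D'$. Put $\zeta=\sqrt{LD'c_{\max}/b}=\varepsilon_{D'}/8$, so that $\zeta<1/8$ and $\epsilon\ge4\zeta$. By (3),

$$c^\top q\le c^\top(\pi-y)\le3\zeta b,\qquad\mathbb E\,c(X)\le(1-\zeta)b.$$

The variance of $c(X)$ is at most $c_{\max}b$. By Chebyshev's inequality, $X$ is unaffordable with probability at most $1/(LD')\le1/4$. So with probability at least $\frac12$, $X$ is affordable and (4) holds.

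Assume this event, and suppose that the LMPs of $X$ already lie in $\mathcal U$. For each $t$, there is then a vector $\theta_t$ with $\theta_t^\top v_e=\bar x_e\delta_{i(e),t}$ for all $e$. Sum (4) over these vectors. The linear terms telescope, since $\sum_t\delta_t=-\lambda_1$.

If $\lambda_T\ge0$, then $\delta_T^+=0$, so we may omit $t=T$ and obtain $\lambda_T-\lambda_1$ instead. In the periodic variant, $\sum_t\delta_t=0$. In every case,

$$\sum_tx(X)^\top\delta_t^+\ge(1-\epsilon)\sum_tx(y^\star)^\top\delta_t^+-\frac{\Delta(X)}2\sum_eq_e\bar x_e .$$

Finally, $\frac12\sum_eq_e\bar x_e\le\frac32\zeta E\le\epsilon E$. By Lemma 1 and the second inequality in (2), $X$ passes the test in step 4. ■

## Appendix C: Proofs for Section V

We specify instances through their storage-free solution. Choose balanced injections $p^0_t$ within the line limits. Call a price system *complementary* if $\beta_t^\top Hp_t^0=\ell^\top|\beta_t|$ for all $t$. Fix one such system, with LMPs $\lambda^0$, and set $d_t=-p_t^0$ and $r_t=\lambda_t^0$.

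The dispatch $g=0$, $s=0$ is feasible and has zero cost. The chosen system has $R=J(0)$, so Proposition 1 gives $J(0)=0$. Every complementary price system then satisfies

$$R=\frac12\sum_t(\lambda_t-\lambda_t^0)^\top Q_t^{-1}(\lambda_t-\lambda_t^0).\tag{8}$$

*Proof of Theorem 3, part 1:* Feige [19] proved that it is NP-hard to approximate, within $1-1/e+\varepsilon$, the largest number of elements that can be covered by $k$ sets from a given family.

Given an instance with elements $a=1,\dots,A$, form a star with unit line capacities and one candidate leaf for each set. Put $b=k$ and $T=2A$. Let $\mathcal N_a$ consist of the hub and the leaves whose sets contain $a$, and let $P_a=4(A-a)$. In periods $2a-1$ and $2a$, use the following data.

- Every diagonal entry of $Q_t$ is $|\mathcal N_a|$.
- On $\mathcal N_a$, the base prices are $P_a$ and then $P_a+2$. The leaves in $\mathcal N_a$ have zero base injection.
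- Every other leaf imports one unit and has base price $P_a+3$.

For $x\ge0$, put $z_a=\sum_{i\in\mathcal N_a}x_i$ and $\sigma_a=\min(z_a,1)$. We claim that

$$J(0)-J(x)=\sum_a(2\sigma_a-\sigma_a^2).\tag{9}$$

For the lower bound, store $\sigma_a$ within $\mathcal N_a$ in period $2a-1$, in proportion to capacity, and release it in period $2a$. Share the change in generation equally over $\mathcal N_a$. All line limits hold, and the saving is $2\sigma_a-\sigma_a^2$.

For the upper bound, change the two prices on $\mathcal N_a$ to $P_a+\sigma_a$ and $P_a+2-\sigma_a$. On a star, every price vector comes from a price system. This system is complementary because the importing leaves remain more expensive than the hub. By (8), $R=\sum_a\sigma_a^2$. The only possible positive increments equal $2-2\sigma_a$ and occur on $\mathcal N_a$ in period $2a-1$. Since $z_a(1-\sigma_a)=\sigma_a(1-\sigma_a)$, inequality (2) completes the proof of (9).

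By (9), $V(X)$ is the number of covered elements. Moreover, almost everywhere,

$$\nabla^2J(x)=2\sum_{a:z_a<1}\mathbf 1_{\mathcal N_a}\mathbf 1_{\mathcal N_a}^\top ,$$

which is entrywise nonnegative. ■

Parts 2 and 3 use a common construction. Take a set $W$ of terminal buses, candidate buses with one unit device each, and target buses $o_1,\dots,o_A$. Each nonterminal bus $i$ is assigned a probability vector $\omega_i\in\mathbb R^W$. Fix $\Gamma\ge1$. We say that a placement $X$

- *serves* target $a$ if $\omega_{o_a}$ lies in the convex hull of $\{\omega_i:i\in X\}$;
- *misses* target $a$ if some $\mu\in[-\Gamma,\Gamma]^W$ satisfies $\omega_{o_a}^\top\mu=0$ and $\omega_i^\top\mu\ge1$ for all $i\in X$.

*Lemma 5:* Given these data and $\eta\in(0,1)$, one can construct in polynomial time an instance with $T=2A$ in which at most $|W|-1$ lines occur in congestible pairs. If $X$ serves $N(X)$ targets and misses all others, then

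$$N(X)/4\le V(X)\le N(X)/4+\eta An\Gamma^2 .$$

*Proof:* Join the terminals in a directed path of lines with unit susceptance and unit capacity. Join each nonterminal $i$ to each terminal $u$ with susceptance $\omega_{i,u}$, whenever this is positive. For $\mu\in\mathbb R^W$, let $\hat\mu\in\mathbb R^n$ equal $\mu$ on $W$ and $\omega_i^\top\mu$ at each nonterminal $i$.

The vectors $\hat\mu$ are exactly those for which $Y\hat\mu$ vanishes outside $W$. The incidence vectors of the path span the zero-sum vectors on $W$, and $\ker Y=\operatorname{span}\{\mathbf 1\}$. Hence the vectors $\hat\mu$ are also exactly the vectors $\gamma\mathbf 1-H^\top\beta$ with $\beta$ supported on the path. The entries of this $\beta$ are, up to sign, partial sums of $Y\hat\mu$. The total susceptance is $n-1$, so

$$\|\beta\|_\infty\le\|Y\hat\mu\|_1\le4n\|\mu\|_\infty .\tag{10}$$

In every period, use $p^0=Y\vartheta$, where the angles $\vartheta$ drop by one along each path line and vanish off $W$. Every path line is then at its limit. Let $\beta^0$ equal $4n\Gamma$ on the path and zero elsewhere. Choose $\bar\gamma$ so that $\bar\lambda=\bar\gamma\mathbf 1-H^\top\beta^0\ge0$, and set

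$$\lambda^0_{2a-1}=\bar\lambda+(A-a)\Gamma\mathbf 1,\qquad\lambda^0_{2a}=\lambda^0_{2a-1}+\mathbf 1 .$$

In these two periods, the diagonal of $Q_t$ is $1$ at $o_a$ and $1/\eta$ elsewhere.

Give each remaining line the capacity $\|p^0\|_1+2n\|r\|_1+n+1$, where $r$ stacks all the $r_t$. An optimal dispatch has nonpositive cost, so $\|g\|_2\le2\|r\|_2$. Thus $\|p_t\|_1$ is smaller than this capacity. A dc flow is acyclic, so no line carries more than $\|p_t\|_1$. These lines are therefore never congestible.

*Lower bound.* If $a$ is served, write $\omega_{o_a}=\sum_{i\in X}f_i\omega_i$ as a convex combination. Store $f_i/2$ at bus $i$ in period $2a-1$ and release it in period $2a$. Let $o_a$ generate $\frac12$ and then $-\frac12$. The change in injection is orthogonal to every $\hat\mu$. It is therefore balanced and leaves the path flows unchanged. Other flows change by at most one, and the saving is $\frac14$.

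*Upper bound.* If $a$ is served, use $\lambda_{2a-1}=\lambda_{2a}=\lambda^0_{2a-1}+\frac12\mathbf 1$. If $a$ is missed, with witness $\mu$, use $\lambda_{2a-1}=\lambda^0_{2a-1}+\hat\mu$ and $\lambda_{2a}=\lambda^0_{2a}$. By (10), these prices come from a complementary system.

In both cases, $\delta_{2a-1}\le0$ at the buses of $X$. Also $\lambda_{2a+1}\le\lambda^0_{2a-1}\le\lambda_{2a}$ for $a<A$, and $\lambda_T\ge0$. Thus (2) gives $V(X)\le R$. By (8), a served target contributes at most $(1+\eta n)/4$ to $R$, and a missed target contributes at most $\eta n\Gamma^2/2$. ■

*Proof of Theorem 3, part 2:* Consider $k$ lists of integers, all of magnitude less than $B$. The question is whether one entry can be chosen from each list so that the sum is zero.

Put $W=\{1,\dots,k,+,-\}$, $b=k$, and $\Gamma=4kB$. An entry $z$ of list $j$ becomes a candidate bus with

$$\omega=\tfrac12\mathbf 1_j+\tfrac14(1+z/B)\mathbf 1_++\tfrac14(1-z/B)\mathbf 1_- .$$

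There is one target, with vector $\frac1{2k}\sum_{j=1}^k\mathbf 1_j+\frac14(\mathbf 1_++\mathbf 1_-)$. Lemma 5 gives $T=2$ and $M\le2k+2$.

Let $X$ be affordable. If $X$ omits list $j$, it misses the target with $\mu=\mathbf 1-2k\mathbf 1_j$. Otherwise it contains exactly one entry $z_j$ from each list; let $S=\sum_jz_j$. If $S=0$, equal weights serve the target. If $S\ne0$, the target is missed with

$$\mu_\pm=\pm2kB/S,\qquad\mu_j=2-2kz_j/S .$$

Given a ratio $\alpha$, take $\eta=\alpha/(8n\Gamma^2)$. In a yes-instance, an algorithm with ratio $\alpha$ returns value at least $\alpha/4$. In a no-instance, every affordable placement has value at most $\alpha/8$. The algorithm therefore decides the question. The construction remains polynomial for $\alpha=2^{-\lceil n^a\rceil}$.

Subset sum reduces to this question: use the lists $\{0,z_j\}$ and subtract the required sum from the entries of the first list. This proves NP-hardness.

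For the time bound, we use the splitting argument of [20]. By the sparsification lemma [25] and the standard reduction from 3-SAT, ETH gives $c_0>0$ such that subset sum on $N$ numbers of $O(N)$ bits cannot be solved in time $O(2^{c_0N})$.

Split the numbers into $k=\lfloor M_0/2\rfloor-1$ groups. List all subset sums of each group, and shift the first list as before. The resulting instance has $M\le M_0$ and is built in time $(k2^{N/k}N)^{O(1)}$, with an absolute constant in the exponent. An algorithm with running time $O(|I|^{cM_0})$ would solve subset sum in time $2^{O(c+1/M_0)N}$ times a polynomial in $N$. This is a contradiction for small $c$ and large $M_0$. ■

*Proof of Theorem 3, part 3:* Manurangsi [21] proved that, under ETH, no polynomial-time algorithm approximates within a constant factor the largest number of edges induced by $k$ vertices of a graph. Take a graph on $\{1,\dots,N\}$ with at least one edge, and let $b=k\ge2$.

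Put $W=\{0,\dots,4\}$. Vertex $l$ becomes a candidate bus, and $\omega_l$ is the binomial distribution with four trials and success probability $l/(N+1)$. As $\mu$ varies, the function $l\mapsto\omega_l^\top\mu$ ranges over all polynomials of degree at most four. Each edge $\{i,j\}$ becomes a target with vector $(\omega_i+\omega_j)/2$.

This target is served if $i,j\in X$. Otherwise, say $i\notin X$, and consider

$$f(l)=\frac{2l-i-j}{j-i}+3N(l-i)^2(l-j)^2 .$$

We have $f(i)=-1$, $f(j)=1$, and $f(l)\ge1$ at every other vertex. The corresponding $\mu$ shows that the target is missed. Its entries are the Bernstein coefficients of $f$ in the variable $l/(N+1)$, and they are $O(N^5)$. We may therefore take $\Gamma=O(N^5)$.

Hence $N(X)$ in Lemma 5 is the number of edges induced by $X$, and at most four lines are congestible. With $\eta=\alpha/(8An\Gamma^2)$, a placement of ratio $\alpha$ induces at least $\alpha/2$ times the optimal number of edges. ■
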